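# FedZMG Convergence by Client-Wise Contraction: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Federated Zero Mean Gradients (FedZMG) modifies Federated Averaging (FedAvg) by centering every local gradient. Its convergence for smooth, strongly convex objectives was derived by Zantalis, Zervas, and Koulouras through an adaptation of a lengthy FedAvg calculation. This paper gives a short, self-contained proof. The gradient step of each client is compared with the step that the same client would take from the optimum. These reference steps cancel on average, so the error recursion follows from one contraction inequality, with no heterogeneity measure and no function values to balance. The proof covers every learning rate $\beta/(t+\gamma)$ with $\beta,\gamma>0$ and recovers the original $\mathcal O(1/T)$ bound with an improved constant. It also identifies the limit for every starting point, which shows that the initialization condition of the original analysis is necessary and sufficient.

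**INDEX TERMS** Federated Learning, Zero Mean Gradients, client-drift, contraction, convergence analysis

## I. INTRODUCTION

In Federated Learning (FL), several clients train one model by taking gradient steps on their own data and periodically averaging the results [1]. When their data distributions differ, the local models separate between communication rounds, an effect known as client-drift. FedZMG [2] aims to limit this effect by subtracting from each gradient the mean of its coordinates.

The main theorem of [2] states that the expected objective value tends to the optimum under learning rates $\beta/(t+\gamma)$. Its proof rests on three lemmas, the first of which refers to the calculation of Li et al. [3]. That lemma also imposes a condition on the initial model, which is not repeated in the theorem. Moreover, the theorem is stated for all $\beta,\gamma>0$, whereas its proof restricts both parameters and obtains a rate $\mathcal O(1/T)$ in the restricted range.

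The aim of this paper is a simpler route to both the limit and the rate. Three contributions are made: a derivation of the error recursion from a single identity; a proof of the limit for all $\beta,\gamma>0$, together with a rate bound at least as strong as the original one; and a determination of the limit for an arbitrary initial model. No lemma is imported from earlier work.

Section II reviews the existing proofs, and Section III specifies the algorithm. Section IV contains the complete argument. Section V compares it with the earlier ones, and Section VI concludes.

## II. BACKGROUND AND RELATED WORK

Convergence proofs for local training can be grouped by how they measure progress. The most common method follows the average of the local models and expands its squared distance to the optimum. The resulting inner products and gradient norms are bounded through function values, which are then balanced against each other. Stich [4] used this method for identical objectives. Li et al. [3] extended it to heterogeneous ones, at the price of an additional heterogeneity term, and [2] follows their argument. Sharper or streamlined versions are given by Khaled et al. [5], by Qu et al. [6], and in the expository treatment [7, Sec. 6.1].

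A second method regards the averaged update as an inexact gradient step on the global objective. The gradient error is estimated by smoothness and separated from the exact step by a weighted Young inequality, as in Yuan and Ma [8, App. D.2]. A deterministic version over whole rounds, using the triangle inequality, appears in [9, Lemma 4].

The closest work in spirit is that of Malinovsky et al. [10], who treat local updates as operators and exploit the fact that an average of contractions is a contraction. For exact operators and a constant step size, they prove convergence to the fixed point of a communication round and separately bound its distance from the solution. For a randomized variant, they track the error of the average together with the dispersion of the clients. Contraction analyses that allow gradient noise are developed in [11] and [12]. The operator viewpoint used below belongs to this line of work.

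Regarding the projection, Yong et al. [13] introduced gradient centralization and observed that it confines the weights to a hyperplane determined by the initialization. The federated method GC-Fed [14] is analyzed under the related assumption that the optimum lies in the range of the projection.

The individual tools of this paper are standard. Lemma 1 is the classical consequence of co-coercivity [15, Thm. 2.1.5] and is stated in the same form in [9, Lemma 2]. The bound on the displacement since the last synchronization follows [3], [4]. The final induction is that of [3], and scalar recursions of this kind go back to Chung [16]. All of these steps are proved below. The simplification lies in the derivation of the recursion.

## III. THE ALGORITHM: FEDZMG

### A. PROBLEM FORMULATION

There are $K$ clients with differentiable objectives $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k\ge0$ that sum to one. The global objective is

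$$F(\mathbf w)=\sum_{k=1}^K p_kF_k(\mathbf w).$$

Its minimizer is denoted by $\mathbf w^*$ and its minimum by $F^*$. All norms are Euclidean.

### B. ALGORITHM DESCRIPTION

The iteration is the one analyzed in [2], in which all clients participate and synchronize every $E$ steps. Let

$$\Phi=I-\frac1d\mathbf 1\mathbf 1^\top,\qquad \eta_t=\frac{\beta}{t+\gamma},\qquad \beta,\gamma>0 .$$

Every client starts from the same point $\mathbf w_0$. At time $t\ge0$, client $k$ computes a sample gradient $\mathbf g_t^k=\nabla F_k(\mathbf w_t^k)+\boldsymbol\varepsilon_t^k$ and sets

$$\mathbf v_{t+1}^k=\mathbf w_t^k-\eta_t\Phi\mathbf g_t^k,\qquad
\mathbf w_{t+1}^k=\begin{cases}\sum_j p_j\mathbf v_{t+1}^j&\text{if $E$ divides $t+1$},\\[2pt] \mathbf v_{t+1}^k&\text{otherwise.}\end{cases}$$

The sampling model is the usual one underlying [2], [3]. Conditionally on the past, the errors $\boldsymbol\varepsilon_t^1,\dots,\boldsymbol\varepsilon_t^K$ are independent and have mean zero.

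## IV. THEORETICAL ANALYSIS

In this section, two geometric facts are recorded first. The convergence theorem is then deduced from two short lemmas.

### A. GEOMETRIC PROPERTIES

The matrix $\Phi$ is the orthogonal projection onto $\mathbf 1^\perp$, so $\|\Phi\mathbf x\|^2=\|\mathbf x\|^2-\frac1d(\mathbf 1^\top\mathbf x)^2$. Local steps and averaging both preserve the sum of the coordinates. Hence all local models and their averages lie in the hyperplane

$$H=\{\mathbf w:\mathbf 1^\top\mathbf w=\mathbf 1^\top\mathbf w_0\}.$$

The second fact is the bias-variance identity. For points $\mathbf x_k$ with average $\bar{\mathbf x}=\sum_kp_k\mathbf x_k$, and for any point $\mathbf c$,

$$\sum_kp_k\|\mathbf x_k-\mathbf c\|^2=\|\bar{\mathbf x}-\mathbf c\|^2+\sum_kp_k\|\mathbf x_k-\bar{\mathbf x}\|^2, \tag{1}$$

because $\sum_kp_k(\mathbf x_k-\bar{\mathbf x})=0$.

### B. CONVERGENCE ANALYSIS OF FEDZMG

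#### 1) NOTATION

The average model $\bar{\mathbf w}_t=\sum_kp_k\mathbf w_t^k$ is unaffected by synchronization. Therefore, at every step,

$$\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\eta_t\sum_kp_k\Phi\mathbf g_t^k. \tag{2}$$

Let $\mathbf u$ be the minimizer of $F$ on $H$, which exists and is unique under Assumption 2 below, and let $\Delta_t=\mathbb E\|\bar{\mathbf w}_t-\mathbf u\|^2$. Since $\bar{\mathbf w}_t\in H$ and $\mathbf u$ is optimal on $H$,

$$\Phi(\bar{\mathbf w}_t-\mathbf u)=\bar{\mathbf w}_t-\mathbf u,\qquad \Phi\nabla F(\mathbf u)=0. \tag{3}$$

The initialization condition imposed in [2, Lemma 1] is

$$\mathbf 1^\top(\mathbf w_0-\mathbf w^*)=0. \tag{4}$$

It says that $\mathbf w^*\in H$, or equivalently that $\mathbf u=\mathbf w^*$.

#### 2) ASSUMPTIONS

The four assumptions of [2] are adopted, for all $k$ and $t$.

- **Assumption 1.** $\nabla F_k$ is $L$-Lipschitz. In particular, $F_k(\mathbf y)\le F_k(\mathbf x)+\langle\nabla F_k(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2$.
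- **Assumption 2.** $F_k(\mathbf y)\ge F_k(\mathbf x)+\langle\nabla F_k(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\mu2\|\mathbf y-\mathbf x\|^2$, where $0<\mu\le L$.
- **Assumption 3.** $\mathbb E\|\boldsymbol\varepsilon_t^k\|^2\le\sigma_k^2$.
- **Assumption 4.** $\mathbb E\|\mathbf g_t^k\|^2\le G^2$.

Assumption 4 concerns only the gradients at the iterates. It implies that every iterate has a finite second moment. The constants of the analysis are

$$S=\sup_t\sum_kp_k^2\,\mathbb E\|\Phi\boldsymbol\varepsilon_t^k\|^2,\qquad
\tilde C=S+\Big(1+\frac E\gamma\Big)^2(E-1)^2G^2,$$

and $S$ is finite by Assumption 3.

#### 3) KEY LEMMAS AND PROOFS

**Lemma 1 (Contraction of a gradient step).** *Let $0<\eta\le1/L$ and $\Psi_k(\mathbf x)=\mathbf x-\eta\nabla F_k(\mathbf x)$. Then, for all $\mathbf x,\mathbf y$,*

$$\|\Psi_k(\mathbf x)-\Psi_k(\mathbf y)\|^2\le(1-\mu\eta)\|\mathbf x-\mathbf y\|^2 .$$

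*Proof.* Put $\mathbf a=\mathbf x-\mathbf y$, $\mathbf h=\nabla F_k(\mathbf x)-\nabla F_k(\mathbf y)$, and $\mathbf b=\mathbf a-\eta\mathbf h$. Bounding $F_k$ at the point $\mathbf x-\mathbf b=\mathbf y+\eta\mathbf h$ from below by convexity, and from above by smoothness, gives

$$F_k(\mathbf x)-\langle\nabla F_k(\mathbf x),\mathbf b\rangle\le F_k(\mathbf y)+\eta\langle\nabla F_k(\mathbf y),\mathbf h\rangle+\frac\eta2\|\mathbf h\|^2 .$$

Adding the same inequality with $\mathbf x$ and $\mathbf y$ exchanged yields $\langle\mathbf h,\mathbf b\rangle\ge0$. Doing likewise with Assumption 2 yields $\langle\mathbf h,\mathbf a\rangle\ge\mu\|\mathbf a\|^2$. Hence

$$\|\mathbf b\|^2=\|\mathbf a\|^2-\eta\langle\mathbf h,\mathbf a+\mathbf b\rangle\le(1-\mu\eta)\|\mathbf a\|^2 .\qquad\blacksquare$$

**Lemma 2 (Error recursion).** *Whenever $\eta_t\le1/L$,*

$$\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\tilde C\eta_t^2 .$$

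*Proof.* Take $\eta=\eta_t$ in the maps $\Psi_k$. By (2) and (3),

$$\bar{\mathbf w}_{t+1}-\mathbf u=\Phi\sum_kp_k\big(\Psi_k(\mathbf w_t^k)-\Psi_k(\mathbf u)\big)-\eta_t\sum_kp_k\Phi\boldsymbol\varepsilon_t^k . \tag{5}$$

The first sum is determined by the past, while the errors are conditionally independent and centered. Thus the cross terms involving the errors vanish in expectation. Since $\Phi$ does not increase norms, convexity of $\|\cdot\|^2$ and Lemma 1 give

$$\Delta_{t+1}\le(1-\mu\eta_t)\sum_kp_k\,\mathbb E\|\mathbf w_t^k-\mathbf u\|^2+S\eta_t^2 . \tag{6}$$

At time $s=E\lfloor t/E\rfloor$, all clients hold the model $\bar{\mathbf w}_s$. Applying (1) with $\mathbf c=\mathbf u$ and with $\mathbf c=\bar{\mathbf w}_s$ shows that

$$\sum_kp_k\,\mathbb E\|\mathbf w_t^k-\mathbf u\|^2\le\Delta_t+\sum_kp_k\,\mathbb E\|\mathbf w_t^k-\bar{\mathbf w}_s\|^2\le\Delta_t+(E-1)^2G^2\eta_s^2 . \tag{7}$$

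The last inequality holds because $\mathbf w_t^k-\bar{\mathbf w}_s=-\sum_{j=s}^{t-1}\eta_j\Phi\mathbf g_j^k$ has at most $E-1$ terms, each of root-mean-square norm at most $\eta_sG$. Finally, $\eta_s/\eta_t=1+\frac{t-s}{s+\gamma}\le1+\frac E\gamma$ and $0\le1-\mu\eta_t\le1$, so substituting (7) into (6) proves the claim. $\blacksquare$

#### 4) THE MAIN THEOREM

**Theorem 1 (Convergence of FedZMG).** *Let Assumptions 1–4 hold.*

*(i) For all $\beta,\gamma>0$ and every $\mathbf w_0$, $\Delta_T\to0$ and $\mathbb E[F(\bar{\mathbf w}_T)]\to F(\mathbf u)$. In particular,*

$$\lim_{T\to\infty}\mathbb E[F(\bar{\mathbf w}_T)]=F^*$$

*if and only if the initialization satisfies (4).*

*(ii) If $\beta>1/\mu$ and $\eta_0\le1/L$, then for every $T\ge0$,*

$$\mathbb E[F(\bar{\mathbf w}_T)]-F(\mathbf u)\le\frac L2\Delta_T\le\frac{L\,\delta}{2(T+\gamma)},\qquad
\delta=\max\Big\{\frac{\beta^2\tilde C}{\beta\mu-1},\ \gamma\Delta_0\Big\}.$$

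*Proof.* By (3), $\langle\nabla F(\mathbf u),\bar{\mathbf w}_T-\mathbf u\rangle=0$. Optimality of $\mathbf u$ on $H$ and smoothness therefore give

$$0\le\mathbb E[F(\bar{\mathbf w}_T)]-F(\mathbf u)\le\frac L2\Delta_T ,$$

and only $\Delta_T$ remains to be bounded.

(i) Fix $\rho>0$, and choose $t_0$ such that $\eta_t\le1/L$ and $\tilde C\eta_t\le\mu\rho$ for all $t\ge t_0$. For these $t$, Lemma 2 gives $\Delta_{t+1}-\rho\le(1-\mu\eta_t)(\Delta_t-\rho)$. Consequently,

$$\Delta_T\le\rho+\Delta_{t_0}\exp\Big(-\mu\sum_{t=t_0}^{T-1}\eta_t\Big).$$

Since $\sum_t\eta_t=\infty$ and $\rho$ is arbitrary, $\Delta_T\to0$. The minimizer of $F$ is unique, so $F(\mathbf u)=F^*$ exactly when $\mathbf u=\mathbf w^*$, which is (4).

(ii) Lemma 2 now applies at every step. The bound $\Delta_t\le\delta/(t+\gamma)$ holds at $t=0$. If it holds at $t$, then with $m=t+\gamma$,

$$\Delta_{t+1}\le\Big(1-\frac{\beta\mu}m\Big)\frac\delta m+\frac{(\beta\mu-1)\delta}{m^2}=\frac{(m-1)\delta}{m^2}\le\frac\delta{m+1}.\qquad\blacksquare$$

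## V. DISCUSSION

### A. RECOVERING THE ORIGINAL RESULT

Under (4), part (i) is Theorem 1 of [2] over its entire stated range of $\beta$ and $\gamma$. Condition (4) must be read as a hypothesis of that theorem. For example, let $F_k(\mathbf w)=\frac12\|\mathbf w\|^2$ with exact gradients, and let $\mathbf w_0=\mathbf 1$. The iterates never move, and Assumptions 1–4 hold with $L=\mu=1$, $\sigma_k=0$, and $G^2=d$. Nevertheless, $F(\bar{\mathbf w}_T)=d/2$ while $F^*=0$.

The rate in [2] has the form of part (ii). It is derived under (4), $\beta>1/\mu$, $\eta_0=1/(4L)$, and $\gamma>E$, with $\tilde C$ replaced by

$$C=6L\Gamma+8(E-1)^2G^2+\sum_kp_k^2\Big(\sigma_k^2-\frac1d\mathbf 1^\top\Sigma_g^k\mathbf 1\Big).$$

Here $\Gamma=F^*-\sum_kp_k\min F_k\ge0$, and $\Sigma_g^k=\mathbb E[\boldsymbol\varepsilon_t^k(\boldsymbol\varepsilon_t^k)^\top]$ is the noise covariance. If this covariance varies with $t$, the last sum is understood as its supremum over $t$. Since

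$$\mathbb E\|\Phi\boldsymbol\varepsilon_t^k\|^2=\mathbb E\|\boldsymbol\varepsilon_t^k\|^2-\frac1d\mathbb E(\mathbf 1^\top\boldsymbol\varepsilon_t^k)^2\le\sigma_k^2-\frac1d\mathbf 1^\top\Sigma_g^k\mathbf 1,$$

that sum is at least $S$. For $\gamma>E$, it follows that

$$\tilde C\le S+4(E-1)^2G^2\le C-6L\Gamma-4(E-1)^2G^2 .$$

Part (ii) thus implies the original bound and keeps the variance reduction due to centering. The term $6L\Gamma$ is removed, the drift term is halved, and a four times larger initial learning rate is allowed.

### B. SOURCE OF THE SIMPLIFICATION

In the function-value proofs, most of the work goes into the one-step inequality. The local gradients are evaluated at different points, and under heterogeneity they need not vanish at the global optimum. In [3], and hence in [2], this leads to local minimum values, the quantity $\Gamma$, repeated uses of Young's inequality, and a transfer of function values from the local models to their average. The refinements [5]–[7] avoid $\Gamma$ but still pass through function values. The inexact-gradient method [8] instead requires an estimate of the gradient error and a tuned splitting parameter. Its drift coefficient has order $\eta_tL^2/\mu$, which is of order $L/\mu$ at $\eta_t=1/(4L)$, so it does not directly give the constant $C$.

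Here that whole stage is the passage from (5) to (6). Each gradient is used at the point where it was computed. The heterogeneity is carried by the vectors $\nabla F_k(\mathbf u)$, whose projected average is zero, so it cancels before any inequality is applied. The projection also needs no estimate of its own. In contrast to the round-wise contraction arguments in [10]–[12], the comparison point is the limit itself, so no auxiliary fixed point or bias bound is needed.

### C. SCOPE AND LIMITATIONS

Only the fact that $\Phi$ is a fixed orthogonal projection was used. With $H=\mathbf w_0+\operatorname{range}\Phi$, and with (4) read as $\mathbf w^*\in H$, the proof therefore covers layer-wise centering as well. The choice $\Phi=I$ gives FedAvg with full participation and no condition on the initialization.

As in the theorem of [2], client sampling, momentum, and weight decay are not included. The drift also enters the recursion at order $\eta_t^2$, as it does in [2], [3]. Finer analyses of FedAvg, such as [6], obtain order $\eta_t^3$ and hence a linear speedup in the number of clients. That refinement is not part of the FedZMG theorem and is not claimed here.

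## VI. CONCLUSION

The convergence theorem of FedZMG was proved by comparing the gradient step of each client with its own step from the optimum. One contraction inequality and the bias-variance identity replace the function-value calculation of the original analysis. The argument gives the limit for all $\beta,\gamma>0$, improves the constant in the $\mathcal O(1/T)$ bound, and shows that the global minimum is reached exactly when the initial model has the same coordinate sum as the minimizer.
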